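# Termination Graphs Exploit Cuts Only Within Bounded Lookahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** Termination graphs reduce termination of logic programs with cut to termination of cut-free programs. A program has infinitely many such graphs, and one of them is chosen heuristically. We ask for which programs a suitable graph exists at all. We show that if a graph is *well founded*, i.e., no query can traverse it forever, then the program terminates even if cuts are only respected when a lookahead of fixed depth detects them. The converse holds for cut-stratified programs whose guards either select clauses deterministically or are terminating cut-free ground tests. Neither hypothesis can be dropped. It follows that a four-clause counting loop has no graph whose cut-free program terminates. Moreover, the existence of such a graph is Σ⁰₃-complete, and thus strictly harder than termination, even for programs with one cut that stop after linearly many steps.

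## 1 Introduction

Termination graphs were introduced by Schneider-Kamp et al. (2010) to analyze logic programs with cut. One evaluates a class of queries symbolically, folds the evaluation into a finite graph G, and extracts a cut-free program P_G whose termination implies that of the original program. Later work translates such graphs into dependency triples (Ströder et al. 2010) and term rewrite systems (Giesl et al. 2012). It is known that P_G may diverge although the original program terminates. But G depends on many choices, so a failed attempt does not tell us whether a better graph would have worked.

In this paper, we study what can be achieved by the *best* graph of a program. To our knowledge, this has not been investigated before.

**Example 1.** The following loop counts from X up to Y. It terminates for all queries up(t₁,t₂) where t₁ and t₂ are built from 0 and s.

    (1) up(X,Y) ← ge(X,Y), !.        (3) ge(X,0).
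    (2) up(X,Y) ← up(s(X),Y).        (4) ge(s(X),s(Y)) ← ge(X,Y).

We will see that P_G is non-terminating for *every* termination graph G of this program.

There are several recursion-theoretic studies of the programs on which a static analysis is precise, e.g., (Giacobazzi et al. 2015; Carpenter and Giacobazzi 2026). They fix an abstract domain, whereas we quantify over all graphs, and the loss of precision that we identify comes from the treatment of control. Our converse result uses the notion of cut-stratification, which Kriener and King (2011) introduced for determinacy analysis.

Sect. 2 recalls termination graphs and defines when they are *well founded*. Sect. 3 introduces *local termination*, which does not refer to graphs. In Sect. 4 we prove that only locally terminating programs have well-founded graphs. Sect. 5 proves the converse for stratified programs with simple guards and shows that both restrictions are needed. Sect. 6 contains the Σ⁰₃-completeness result.

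The results on well-founded graphs allow non-ground queries and local variables. We transfer them to P_G only for programs whose derivations stay ground, which suffices for Ex. 1 and Sect. 6.

## 2 Termination Graphs and Their Runs

We first recall the calculus of Schneider-Kamp et al. (2010); see (Apt 1997) for general background. A program P is a sequence of clauses c_i = H_i ← B_i. A *goal* is a sequence of atoms and cuts, and □ is the empty goal. We keep predicate and function symbols apart, so no atom is a variable. Every program comes with a class of queries 𝒬 = {p(t₁,…,t_a) | t_i is ground for i ∈ I}. An *LD-derivation* resolves leftmost atoms and simply deletes leftmost cuts. So LD-derivations and LD-trees ignore pruning.

A *state* is a sequence of goals, *copies* g^i_m (the goal g, waiting for clause c_i), and *marks* ?_m. The *concrete steps* are as follows.

- **Suc:** □ | S → S.
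- **Fail:** ?_m | S → S.
- **Cut:** !_m,Q | S → Q | S′, where S′ is the suffix of S starting at ?_m. If there is no ?_m, then S′ is empty.
- **Case:** t,Q | S → (t,Q)^{i₁}_m | … | (t,Q)^{i_r}_m | ?_m | S. Here i₁ < … < i_r index the clauses for t's predicate, and m is greater than all previous labels.
- **Eval:** (t,Q)^i_m | S → (B_i,Q)σ | S if σ = mgu(t,H_i). The cuts of B_i get the label m.
- **Backtrack:** (t,Q)^i_m | S → S if t and H_i do not unify.

Newer marks stand in front of older marks, and within a goal, newer cuts stand in front of older cuts. The *active cuts* AC(S) are the labels m such that S contains !_m, or a copy g^i_m where c_i has a cut. A mark is *active* unless it is the first or last element of the state. Non-active marks may be dropped.

An *abstract state* is a state over abstract variables together with a knowledge base (𝒢,𝒰). Its *concretizations* instantiate the abstract variables such that those in 𝒢 become ground and no pair in 𝒰 becomes unifiable. Suc, Fail, Cut, and Case carry over directly. The other abstract rules are the following.

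- **Backtrack** requires that no concretization of t unifies with H_i.
- **Eval** uses an mgu σ with fresh abstract variables and has two children. In the left one, the step is performed, σ|_𝒢 is applied to S and 𝒰, and the variables of 𝒢σ are ground. In the right one, the copy is deleted and (t,H_i) is added to 𝒰.
- **Instance** leads from S′μ to S′, provided that μ maps the ground variables of the child to terms over 𝒢 and its non-unifiable pairs into 𝒰.
- **Parallel** gives S | S′ the children S and S′, provided that S′ has no active mark ?_j with j ∈ AC(S).
- **Split** gives a state consisting of one goal t,Q the children t and Qμ. Here μ renames the variables outside 𝒢 (also in 𝒰), and a groundness analysis may enlarge 𝒢. We assume that this analysis ignores cuts, i.e., that it is valid for all LD-refutations.

A *termination graph* is a finite graph built by these rules from the abstract state for 𝒬. All leaves are empty states, only Instance edges may lead to existing nodes, and no cycle consists of Instance edges alone.

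To describe a graph independently of any translation, we let concrete states travel through it. At a Split node, the rest of the goal has to be remembered. So every goal and copy carries a *tail*, which is a list of pairs of a node and a goal. Case copies the tail and Eval applies its unifier to it. Appending the goals in the tail yields the *full goal*.

**Definition 1 (Run, Well-Founded Graph).** A *run* of G starts at the root with a query from 𝒬 and an empty tail. It proceeds by the following moves.

- At a Suc, Fail, Cut, Case, Eval, or Backtrack node, perform the concrete step and go to the corresponding child.
- At an Instance node, go to the child.
- At a Parallel node, go to either child and keep the corresponding part of the state.
- At a Split node with the goal t,Q and the right child n, go to the left child with t, and push (n,Q) onto the tail.
- At a Suc node where the tail of □ starts with (n,Q), one may instead *return*: pop this pair and go to n with the state Q.

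G is *well founded* if it has no infinite run.

Every move ends in a concretization of the new node. Indeed, let γ be the old concretization. If Eval succeeds with the concrete unifier θ, then γθ = σδ for some δ. This δ provides the values of the fresh variables, and σδ agrees with γ on 𝒢. For a return, Xμ gets the value Xγθ, where γ is the concretization at the Split node and θ is the answer computed for t. Non-unifiability is preserved by θ. The other cases are immediate.

Now we recall P_G. An *entry* is the root, the child of an Instance node, or the left child of a Split node. A *clause path* n₁…n_l with l > 1 leads from an entry to an entry, an Instance node, or a Suc node. It has no Instance edges and no inner entries. P_G contains one clause

  Ren(n₁)σ ← Ren(u₁)σ₁, …, Ren(u_r)σ_r, Ren(n_l)

for each clause path, where:

- u₁,…,u_r are the left children of those Split nodes that the path leaves to the right.
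- Ren(n) is □ for a Suc node, and Ren(n′)μ for an Instance node with the child n′. Otherwise it is a fresh predicate applied to the variables of n's state.
- σ is the composition of the substitutions on the left Eval edges and right Split edges of the path, where certain Eval substitutions are restricted to 𝒢. It will not matter which ones. The σ_j are defined likewise, starting from the respective Split node.

As clause heads must be atoms, this presupposes that no entry is a Suc node. We call G *successful* if P_G terminates for the instances of Ren(root) that correspond to 𝒬.

P is *ground-preserving* if all queries in 𝒬 are ground and every variable of a clause occurs in its head. The following lemma expresses the idea behind the soundness theorem of Schneider-Kamp et al. (2010) in terms of runs.

**Lemma 1 (Simulating Runs).** *If P is ground-preserving, then every successful graph is well founded.*

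*Proof.* All goals in a run are ground. If the run is at the node n with the concretization γ, then its *current atom* is Ren(n)γ. Instance moves do not change this atom. A *call* is the part of a run from a Split move to the matching return. *Contracting* it means replacing it by the right edge of the Split node.

Suppose that a part of a run follows a clause path after contracting calls. Unification does not change ground terms, and the variables introduced on the path are fresh. So the concretizations along the path combine to one substitution ν with Xτν = Xν for every substitution τ on the path and every abstract variable X to which it is applied. This equation is inherited by restrictions and compositions. Hence, ν turns the clause of the path into a ground clause A ← A₁,…,A_r,A′. Here A and A′ are the current atoms at the ends of the path, and the A_j are those at the starts of the contracted calls.

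The atom at the start of a call has a refutation in P_G. This follows by induction on the length of the call: after contracting its inner calls, it consists of Instance edges and clause paths, the last of which ends in a Suc node.

Now contract all outermost calls of an infinite run. The result is an infinite path in G. Every cycle contains an Instance edge and also another edge, so this path decomposes into Instance edges and infinitely many clause paths. We obtain an infinite LD-derivation with ground instances of clauses from P_G, and this derivation lifts to P_G. ∎

We do not claim the converse. For instance, runs respect 𝒰, whereas P_G does not contain this information.

## 3 Derivations with Bounded Lookahead

Before using a clause, we want to check whether an earlier clause would have cut it off. The check may only explore resolution steps up to a fixed depth. For a goal at this depth, it cannot tell which of its cuts will be executed, so it has to allow for each possibility.

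**Definition 2 (Lookahead).** Let every goal and copy carry a *budget* from ℕ. Case and Cut pass the budget on, and Eval decreases it by one, but not below 0. A *lookahead step* is the concrete step, unless the first element is a goal or copy x with budget 0. Then x is *abandoned* in one of the following ways:

- Just x is deleted.
- For some j ∈ AC(x), everything in front of ?_j is deleted. If there is no ?_j, then the whole state is deleted.

Let ⋆ be a new element to which no rule applies. A state S is *passable* if some sequence of lookahead steps leads from S | ⋆ to ⋆.

**Definition 3 (Local Termination).** The clause c_i *k-commits* for a goal g if the copy g^i_m with a fresh label m and budget k is not passable. An LD-derivation is *k-admissible* if, whenever it applies a clause to a goal g, no earlier clause k-commits for g. P is *k-terminating* if no query from 𝒬 has an infinite k-admissible derivation. It is *locally terminating* if it is k-terminating for some k.

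The labels of g's cuts are irrelevant here, as none of them has a mark. No clause 0-commits, so 0-termination is termination when cuts are ignored. A clause whose body starts with a cut 2-commits whenever its head unifies.

**Example 2.** A *test* is a ground atom whose LD-tree is finite and contains no cut. Suppose that unification with the head of H ← t,!,B turns t into a test. Then the clause k-commits iff this test has a refutation with at most k−2 steps. Indeed, if there is such a refutation, then any lookahead that has not yet deleted ⋆ reaches the cut with a positive budget. Otherwise one reaches ⋆ by always abandoning in the first way.

In Ex. 1, the only refutation of ge(sⁿ(0),sᵏ(0)) for n ≥ k has k+1 steps. So applying Clause (2) forever to up(sᵏ(0),sᵏ(0)) is k-admissible, and the program is not locally terminating. In contrast, regard ground queries for the following loop.

    down(X,Y) ← ge(Y,X), !.                 pred(0,0).
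    down(X,Y) ← pred(X,Z), down(Z,Y).       pred(s(X),X).

It uses the same comparison and also needs its cut. But it is 3-terminating, since its first clause 3-commits for down(0,t).

We need three properties of lookahead. Part (a) of the first one is also the reason for the side condition of Parallel.

**Lemma 2 (Leaving a Prefix).**

*(a) If lookahead steps from S | S′ make an element of S′ the first element, then the earliest such element is the first one of S′ or a mark ?_j with j ∈ AC(S).*

*(b) If AC(S) = ∅, then S is passable. Concatenations of passable states are passable.*

*Proof.* A label created while processing S has its mark in front of S′ as long as it is an active cut. The reason is that deleting this mark also deletes all goals and copies in front of it, except for a goal that has just executed an older cut. Such a goal contains no newer cuts. So only labels from AC(S) can delete elements of S′ while S is processed, which gives (a).

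Sequences of lookahead steps are finite, as Eval decreases a positive budget, Case creates finitely many copies, and the other steps only delete. If AC(S) = ∅, then ⋆ is never deleted, so it is reached. Finally, steps that lead from S | ⋆ to ⋆ only use cuts whose marks are in front of ⋆. So they also lead from S | S′ | ⋆ to S′ | ⋆. ∎

**Lemma 3 (Extending Goals).** *If c_i k-commits for g, then it k-commits for (g,R). The converse holds if R has no cut or c_i has a cut.*

*Proof.* We compare step sequences from g^i_m | ⋆ and from (g,R)^i_m | ⋆ that end in ⋆. They use neither !_m nor a cut of R, as these cuts have no marks. So they can imitate each other, except where the first sequence deletes a goal □ and the second one has an instance of R instead.

By Lemma 2(a), the second sequence continues with the next element after processing this instance. So it always yields a sequence of the first kind. For the other direction, if R has no cut, then its instances are passable by Lemma 2(b). If c_i has a cut, then □ does not occur. ∎

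**Lemma 4 (Concrete Steps).** *If S is not passable and a concrete step leads from S | ⋆ to S′ | ⋆, then S′ is not passable.*

*Proof.* This is clear if the step is a lookahead step. Otherwise S = x | S₀, where x has budget 0. Suppose that S′ is passable.

If the step is not Cut, then it replaces x by a possibly empty sequence whose active cuts are in AC(x) or fresh. By Lemma 2(a), the passing steps enter S₀ | ⋆ at its first element or at a mark ?_j with j ∈ AC(x). If the step is Cut, then they enter it at such a mark, again by Lemma 2(a). In both cases, abandoning x leads to the same state. So S is passable, a contradiction. ∎

Thus, if c_i k-commits for g, then Prolog never tries a later clause for g. So Prolog only explores k-admissible derivations, and by König's lemma, local termination implies termination.

## 4 From Graphs to Lookahead

A graph can contain cycles, and Parallel can skip arbitrarily long computations. Nevertheless, we now show that a graph only profits from cuts within bounded lookahead. Let the *width* of G be the least w such that every state in G has at most w elements and every goal or copy has length at most w.

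**Theorem 1 (Locality of Termination Graphs).** *Let b ≥ 2 bound the lengths of P's clause bodies. If P has a well-founded termination graph of width w, then P is k-terminating for all k ≥ w·bʷ.*

*Proof.* Let β be an infinite k-admissible derivation. We construct an infinite run in which we follow one element e whose full goal belongs to β. Either e is a goal at the front of the state, or e is the copy for the clause that β uses next. In the second case, the elements in front of e carry budgets, starting with k at the Case step that created e. We maintain the following invariant.

(I) The part of the state in front of e is passable.

As the state contains e, the current node is not a leaf. We show that a suitable move always exists.

*Instance and Parallel.* At an Instance node, we go to the child. At a Parallel node for S | S′, we choose the part containing e. If this is S, then (I) is unaffected. If it is S′, then by Lemma 2(a), the passing steps enter S′ at its first element or at a mark ?_j with j ∈ AC(S). Such a mark precedes e, so it is not last. By the side condition it is not active, so it is first. Hence (I) is preserved. Dropping non-active marks also preserves (I).

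*Other rules, where e is first.* At a Split node we go left, and at a Cut node we perform the step. At a Suc node we return, which is possible since β is infinite. If e is a copy, then its atom unifies with the clause head. So the node is an Eval node and we go left.

At a Case node, we follow the copy for the clause used by β. No earlier clause k-commits for the full goal. By Lemma 3, each earlier copy is passable, and Lemma 2(b) yields (I).

*Other rules, where e is not first.* The state has several elements, so the node is not a Split node. We perform the concrete step. We show below that all budgets in front of e are positive. Thus, the concrete step is the only lookahead step. By (I), it keeps e and preserves (I).

*The budgets are positive.* Consider the moves since e was created, and let m be its label. The *ancestors* of an atom are those atoms selected during this period from which it descends. Its *level* is their number. Each ancestor has a mark from its Case step. We claim:

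(II) For each atom of a goal or copy x in front of e, the marks of its ancestors other than ?_m stand between x and e. If x is a copy, the same holds for its own mark.

Case and Eval preserve (II). So do all moves that only retain an interval of the state. It remains to consider a Cut step on !_j,Q. It keeps e, so ?_j stands in front of e. Only marks newer than ?_j are deleted. Let a be an atom whose selection created such a mark, in the derivation of the current goal. When a was selected, the present cut was already in the goal. So all descendants of a stand in front of this cut, and a is not an ancestor of an atom in Q. This proves (II).

Hence, an atom of level ℓ requires a state with at least (ℓ−1)+2 elements, which gives ℓ < w. The atoms resolved during this period in the derivation of any x form a forest. It has at most w roots, at most b children per node, and at most w levels. So there are fewer than w·bʷ ≤ k of them, and the budget of x is positive. ∎

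By Lemma 1, Thm. 1, and Ex. 2, the program of Ex. 1 has no successful graph.

The proof only needs that runs stay within the concretizations of the nodes. So the obstacle remains for any more precise knowledge bases with this property, and for any translation of graphs that simulates their runs.

## 5 From Lookahead to Graphs

To prove a converse, we restrict the *guards*, i.e., the atoms in front of cuts.

**Definition 4 (Stratification, Simple Guards).** P is *stratified* if its predicates have ranks in ℕ such that the rank of a body atom is at most that of the head, and is smaller if the atom precedes a cut in the body.

P has *simple guards* if in all LD-derivations from 𝒬, every goal (t,R) with an atom t and a cut in R satisfies one of the following conditions:

- (a) Whenever t unifies with the heads of two clauses, the earlier clause has a cut.
- (b) t is a test or descends from a selected test.

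Condition (a) covers guards written in the usual if-then-else style. They may have nested cuts and output arguments. Condition (b) covers nondeterministic checks like membership in a ground list. Both loops above are stratified and have simple guards. So is every program where cuts only occur at the start of clause bodies.

For a stratified program, we now construct a graph G_k. It keeps a goal together with its alternatives just as long as one of its cuts is within the lookahead.

**Definition 5 (Canonical Graph).** For each predicate q, let n_q be the node q(T₁,…,T_a) with the empty knowledge base. The root of G_k has an Instance edge to n_p. We apply Case to each n_q and build a tree below it as follows.

The *depth* of a goal is the number of resolution steps in its derivation from n_q. A cut !_m in g is *young* if depth(g) − depth(g′) < k, where g′ is the goal whose Case step created m. We apply Suc, Fail, Cut, and Eval as dictated by the first element, and Backtrack if Eval has no mgu. If the first element is a goal g starting with an atom, then we apply Case if g has a young cut. Otherwise we *release* g:

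1. As long as the state has a mark ?_j with j ∈ AC(g), apply Parallel directly in front of the last such mark and continue with the left child.
2. If g is not yet alone, apply Parallel directly behind g.
3. Decompose g completely. Use Cut for a leading cut, Suc for □, an Instance edge to the appropriate node n_q for a single atom, and Split otherwise.

The right children from Steps 1 and 2 are expanded by the same strategy as the rest of the tree.

**Lemma 5 (Existence of Canonical Graphs).** *If P is stratified, then G_k is a termination graph.*

*Proof.* We check the side condition of Parallel in Step 1. All goals and copies in front of ?_j stem from the goal (t′,Q′) whose Case step created j. So their active cuts older than j are cuts of Q′. As g still contains !_j, it contains all cuts of Q′. By the choice of j, none of these has a mark in the state. All active marks of the right part are older than j, so the side condition holds. In Step 2, no cut of g has a mark any more.

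For finiteness, suppose that Case is applied below n_q to a goal g with the first atom t. Then g has a young cut, which was created for a goal g′ with a first atom t′. The atom t descends from a body atom in front of this cut, so rank(t) < rank(t′). Moreover, depth(g) < depth(g′) + k. By induction, depth(g) ≤ k·(rank(q) − rank(t)).

So each tree is finite. Finally, all Instance edges end in Case nodes. ∎

**Theorem 2 (Adequacy of Canonical Graphs).** *If P is stratified, has simple guards, and is k-terminating, then G_k is well founded.*

*Proof.* Assume that there is an infinite run. We obtain an infinite k-admissible derivation in three steps.

*Step 1: If the run resolves a copy (t,Q)^i_m, then no earlier clause c_h k-commits for the atom t.*

Suppose that c_h does. Then c_h has a cut by Lemma 2(b). In G_k, neither Cut nor Parallel separates two copies from the same Case step. So the copies up to (t,Q)^i_m become the first element one after another.

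Consider the moment when (t,Q)^h_m is first. Give it the budget k, and let e be the next copy. The run keeps e until e is first, so there are no Split moves or returns in between. We show that the part in front of e is never passable. This is a contradiction, since the empty state is passable.

Initially this holds by Lemma 3, and concrete steps preserve it by Lemma 4. It remains to consider the release of a goal g. This goal still contains !_m, since executing !_m would have deleted e. As g is released, this cut is not young, so g has budget 0. The run moves to the right child containing e. This child starts directly behind g, or at a mark ?_j with j ∈ AC(g). Thus, the new part in front of e results from the old one by abandoning g, and it is not passable either.

*Step 2: There is an infinite LD-derivation β that never uses a clause if an earlier one k-commits for the selected atom.*

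The run has infinitely many successful Eval steps. For after the last one, the remaining goal and its tail could only be decomposed finitely often before a Case step is reached or the goal is discarded. From then on, every move would shorten the state.

The full goals of the run are nodes of the LD-tree of the query. Only Case duplicates goals, and it creates one copy per clause. So different successful Eval steps traverse different edges of this tree. König's lemma and Step 1 yield β.

*Step 3: β can be made k-admissible.*

Every test selected in β is refuted, as its LD-tree is finite. Replace the refutation of each outermost test by its leftmost refutation. Since tests are ground, the rest of β is unchanged.

First consider a step inside such a refutation. Its goal is (t,Q,R), where (t,Q) is the remainder of the test. An earlier clause yields neither a cut nor a refutation of (t,Q). So its copy is passable, by always abandoning in the first way.

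Now consider any other resolution step, with the goal (t,R). Suppose that an earlier clause c_h k-commits for (t,R). Then t unifies with H_h. If R has a cut, then c_h has a cut by Def. 4(a). So in any case, Lemma 3 shows that c_h k-commits for t, which contradicts Step 2. ∎

Thm. 1 and 2 together give the following characterization. For these programs, all choices in the search for a well-founded graph can be replaced by the choice of one number.

**Theorem 3 (Characterization).** *For a stratified program P with simple guards, the following are equivalent:*

1. *P has a well-founded termination graph.*
2. *P is locally terminating.*
3. *G_k is well founded for all sufficiently large k.*

The next two examples show that both hypotheses are needed. They use ground queries and the additional clause loop ← loop. Once the first element of the state is a goal starting with loop, a run can be continued forever by always keeping this element.

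**Example 3.** The following program has simple guards, but is not stratified.

    e(0).        e(s(X)) ← e(X), !.        e(s(0)) ← loop.

The second clause 3-commits for every goal starting with e(s(0)). So the program is 3-terminating.

Let G be any graph, of width w. For N > w, follow the derivation of e(sᴺ(0)) with the second clause through G. The goal grows in each step, so there is a first Split that removes a non-empty rest. It occurs after d resolution steps, where 1 ≤ d ≤ w.

The query e(sᵈ(0)) can take the same path, since all unifications have the same outcomes. Its d-th Case step is applied to e(s(0)) and puts the copy for the third clause directly behind the followed one. No cut is executed, but this copy is gone at the Split node. So it is the first element in the right child of a Parallel node. From there, the run reaches loop. Hence G is not well founded.

**Example 4.** The following program for queries r(t) is stratified, but its guard is not simple.

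    r(X) ← p(X), !.        p(s(X)) ← p(X).        c(s(X)) ← loop.
                           p(X) ← c(X).           c(X).

The first p-clause 4-commits for (p(s(t)),!). For unless ⋆ is deleted earlier, the lookahead reaches the cut via the second p-clause and the fact c(X). So 4-admissible derivations never call c on a term s(t), and the program is 4-terminating.

Let G have width w, and follow the first p-clause from r(sᴺ(0)) with N > w. Each step leaves a copy for the second p-clause behind. So before p(0) is selected, some Parallel node has such a copy in its right child. The first copy in this child leads to a call c(s(t)) and then to loop. Again, G is not well founded.

## 6 From Register Machines to Termination Graphs

Termination for a class of queries is a Π⁰₂ property: for every query, there is a number of steps after which its evaluation stops. We now show that the existence of a suitable graph lies one level higher. We use the classical result that it is Σ⁰₃-complete whether a machine halts on all but finitely many inputs (the index set Cof; see Soare 1987, Ch. IV).

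**Theorem 4 (Complexity).** *Each of the following properties of a program and a class of queries is Σ⁰₃-complete:*

1. *There is a successful termination graph.*
2. *There is a well-founded termination graph.*
3. *The program is locally terminating.*

*Hardness already holds for ground-preserving stratified programs with simple guards and a single cut, where every query from 𝒬 terminates after linearly many steps.*

*Proof.* Being a termination graph is a Π⁰₁ property, since only Backtrack and the groundness information have semantic side conditions. Runs and derivations are finitely branching, and k-commitment is decidable. So by König's lemma, success and well-foundedness of a given graph are Π⁰₂ properties, and so is k-termination for a given k. This shows membership in Σ⁰₃.

For hardness, let M be a deterministic register machine with its input in the first register. We use a predicate for each control state, with one argument per register. An increment becomes a clause q(…,X,…) ← q′(…,s(X),…). A conditional decrement becomes the two clauses q(…,0,…) ← q′(…,0,…) and q(…,s(X),…) ← q″(…,X,…). The halting state has no clauses.

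With the initial state q₀, we add the following clauses and consider all ground queries main(t).

    (5) main(X) ← nat(X), !.        (8)  nat(s(X)) ← nat(X).
    (6) main(X) ← chk(X,X).         (9)  chk(0,Y) ← q₀(Y,0,…,0).
    (7) nat(0).                     (10) chk(s(X),Y) ← chk(X,Y).

If t is a numeral, then the cut is reached. Otherwise, both nat(t) and chk(t,t) fail. So Prolog never starts M and stops after linearly many steps. The program is ground-preserving and stratified, and its only guard is a test.

By Lemma 1 and Thm. 1, Property 1 implies 2, and 2 implies 3. We show that Property 3 implies that M halts on almost all inputs, and that this in turn implies Property 1.

Suppose that the program is k-terminating. For n ≥ k, Clause (5) does not k-commit for main(sⁿ(0)), by Ex. 2. So the derivation that uses (6) and then simulates M on n is k-admissible. Hence M halts on all n ≥ k.

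Now suppose that M halts on all n ≥ N. We construct a successful graph, in which all variables of states are known to be ground.

For each predicate q ≠ main, take a node q(T₁,…,T_a). Apply Case, drop the mark, separate the copies by Parallel, and apply Eval. Then finish with Suc or with an Instance edge to another such node. Up to renaming, these nodes contribute exactly (7)–(10) and the machine clauses to P_G.

At the root, apply Case and then Eval with (5). The right child has no concretization and is closed by Backtrack. The left child is S₀, where

  S_j = nat(T),!₁ | ?_{j+1} | … | ?₂ | main(sʲ(T))⁶₁ | ?₁.

For j < N, apply Case to S_j and then Eval with (7) and (8). There are three branches.

- If T is instantiated by 0, apply Cut and Suc. This contributes the fact main(sʲ(0)).
- If T is instantiated by s(T′), we obtain S_{j+1}.
- Otherwise, 𝒰 records that T unifies with neither 0 nor s(X). Remove the leading marks, evaluate (6), and evaluate (10) j times, using Backtrack for (9). This yields chk(T,sʲ(T)), where Backtrack applies to both copies. The other branches arising here only contain marks. So this case contributes no clause.

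At S_N, apply Parallel directly behind the first goal. This is allowed, as ?₁ is last. In the left child, apply Split, then Instance to nat(T), and Cut and Suc to !₁. In the right child, remove the marks, evaluate (6), and apply Instance. These paths contribute the clauses

    main(sᴺ(T)) ← nat(T).        main(sᴺ(T)) ← chk(sᴺ(T), sᴺ(T)).

So P_G only starts M on inputs n ≥ N, and it terminates for all ground queries. ∎

A Π⁰₂ oracle decides termination of logic programs with or without cuts. Even this does not suffice to choose the graph.

**Corollary 1 (No Optimal Heuristic).** *No total algorithm with a Π⁰₂ oracle maps each program and class of queries to a finite list of graphs that contains a successful one whenever one exists. Moreover, no total function computable with such an oracle bounds the size of the smallest successful graph in terms of the input size.*

*Proof.* A size bound would yield such a list. Checking each graph in the list with the oracle would put Property 1 of Thm. 4 into Δ⁰₃, contradicting its Σ⁰₃-completeness. ∎

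## 7 Conclusions

We showed that local termination is necessary for the existence of a well-founded termination graph, and that it is sufficient for stratified programs with simple guards. This separates two reasons why a proof attempt can fail. If such a program is locally terminating, then G_k already retains enough information on its cuts for large k, and it remains to prove that its runs are finite. If a program is not locally terminating, then no heuristic and no translation that simulates runs can help.

The proof of Thm. 1 also indicates how the rules could be changed. It relies on the fact that marks accumulate inside states. Suppose that one may delete every mark whose label is not an active cut. Then Ex. 1 has a graph without Parallel and Split, obtained by folding at the root and at the state ge(T₁,T₂),!₁ | up(T₃,T₄)²₁ with ground T_i. Its runs are Prolog executions, so it is well founded. Thus, this simplification strictly enlarges the class of programs with well-founded graphs. We leave a characterization of the larger class open.
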